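\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\reg}{\mathrm{reg}}

\begin{document}

\title{A Sharp Fidelity Threshold for Sequential Linearization in Stochastic Feedback Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a feedback optimizer must know the linearization of its plant when random operating conditions keep changing that linearization. The plant is smooth and contractive with factor $\rho$, the influence of past conditions decays geometrically, and the mean cost is smooth and strongly convex with an interior minimizer. State and cost are measured in Gaussian noise, and the state Jacobian is reported by an imperfect memoryless sensor. For finite data rates, noisy channels, random dropouts, reduced-rank linearizations, and misaligned linearizations, we prove that a single fidelity $q\in[0,1]$ determines the minimax regret up to logarithmic factors in the horizon $T$. Without drift, the regret is polylogarithmic for $q\ge\rho^2$, of order $T^{1-2\ln\rho/\ln q}$ for $\rho^4<q<\rho^2$, and of order $\sqrt T$ for $q\le\rho^4$. The last rate is attainable from cost measurements alone. We also find the minimax rate when the statistics drift at a known speed. In particular, for plants with $n$ states, the critical data rate is $\frac{n-1}{2}\log_2\frac1{1-\rho^2}+O(\log n)$ bits per step. For additive Gaussian errors in the Jacobian, we find the exact threshold, but not the exponent beyond it.
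\end{abstract}

\begin{IEEEkeywords}
Stochastic feedback optimization, sequential linearization, minimax regret, data-rate theorem.
\end{IEEEkeywords}

\section{Introduction}

Feedback optimization steers a plant toward its best operating point by combining measurements with a model of how the output responds to the input~\cite{hauswirth}. For a nonlinear plant, this response depends on the operating point and on the environment. When the environment fluctuates, the local model changes at every step, and the controller has to acquire it again and again.

Wind farms illustrate the difficulty. The effect of a turbine set-point travels downstream through a flow that is driven by random, temporally correlated inflow~\cite{meyers}. Huang and Grammatico address this problem by linearizing the flow model at each step~\cite{sfo} and, in their algorithm S2FO, at the realized inflow~\cite{s2fo}. The analysis of S2FO takes these linearizations to be exact. In practice, the inflow is measured with error, and linearizing a model with tens of thousands of states can cost more than simulating it~\cite{sfo}. Some linearizations will therefore be inaccurate, partial, or missing.

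Existing theory does not say how much of this can be tolerated. The regret bound for S2FO contains the total variation of the inflow, which is linear in the horizon when fluctuations persist. With exact Jacobians, a forward sensitivity recursion gives sublinear regret for convex objectives~\cite{gaps}. Model-free methods need no Jacobians~\cite{modelfree}, but optimization from noisy values costs regret of order $\sqrt T$ even for quadratic objectives~\cite{shamir}. Results between these cases give sufficient conditions in terms of the error in the steady-state sensitivity~\cite{colombino,graybox}.

This paper asks how good the one-step linearizations must be for any controller to benefit from them. Because the plant is stable, one might expect unbiased errors to average out and to affect only constants. In the worst case, this holds only up to a sharp threshold. The linearization may miss a fraction $1-\rho^2$ of the energy of a Jacobian--vector product, where $\rho$ is the contraction factor. Past this point the regret exponent rises, and at the fraction $1-\rho^4$ it reaches the model-free value. For a slow plant, the two fractions are small and differ by a factor of about two.

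Our contributions concern smooth contractive plants with geometric forgetting, strongly convex mean costs, and noisy measurements, as specified in Section~\ref{sec:problem}.

\begin{itemize}
\item We attach a lower and an upper fidelity to an arbitrary memoryless Jacobian sensor. The first gives a dynamic regret bound under persistent, correlated, drifting inflow. The second gives a lower bound of the same form for all controllers, including those that probe the plant and adapt their queries.
\item We show that the two fidelities coincide for coded transmission over any memoryless channel, for dropouts, for reduced-rank linearizations, and for misalignment. This determines the minimax regret up to logarithmic factors and yields a data-rate theorem for optimizing stable plants.
\item We show that the threshold does not move when the inflow is required to mix at any prescribed geometric rate. We also find the exact threshold for additive Gaussian errors.
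\end{itemize}

The lower bounds are worst-case statements. They do not assert that a particular wind farm is a hard instance.

\section{Problem Formulation and Algorithm}\label{sec:problem}

The plant and its stage cost are
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t,\theta_t),\qquad \ell_t=\ell(x_t,u_t,\theta_t),\qquad t=1,\dots,T.
\end{equation}
The state lies in a convex set $\mathcal X\subseteq\R^n$ that is invariant under $f$, and $x_1$ is deterministic. The input lies in $\mathcal U=\{u\in\R^p:\|u\|\le2\}$. The inflow $(\theta_t)$ is an exogenous process on a standard Borel space, and its law is unknown. A cost $J(u,y)$ of an output $y=g(x,u,\theta)$ is included by composition. We write $A_t=\nabla_xf$, $B_t=\nabla_uf$, and $\nabla\ell_t=(\nabla_x\ell,\nabla_u\ell)$, all evaluated at $(x_t,u_t,\theta_t)$. Matrix norms are operator norms.

\subsection{Mean Cost and Regret}

Let $X_{\tau,t}(x,u)$ be the state at time $t$ when the plant starts from $x$ at time $\tau$ and the input is held at $u$. Let $\mathcal F_\tau=\sigma(\theta_r:r<\tau)$.

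\begin{assumption}\label{as:plant}
For every $\theta$, the maps $f$ and $\ell$ are twice continuously differentiable in $(x,u)$, and $\|\nabla_xf\|\le\rho$ with $\rho\in(0,1)$. The cost $|\ell|$ and the first and second derivatives of $f$ and $\ell$ are bounded by $L$.
\end{assumption}

\begin{assumption}\label{as:forget}
There are $\lambda\in[\rho,1)$ and deterministic functions $F_t$ such that, almost surely, for all $\tau\le t$, $x\in\mathcal X$, and $u\in\mathcal U$,
\[
\big|\E[\ell(X_{\tau,t}(x,u),u,\theta_t)\mid\mathcal F_\tau]-F_t(u)\big|\le L\lambda^{t-\tau}.
\]
\end{assumption}

\begin{assumption}\label{as:cost}
Each $F_t$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and has a minimizer with $\|u_t^\star\|\le1$. For some $\Delta\in[0,1]$, both $|F_{t+1}-F_t|$ and $\|\nabla F_{t+1}-\nabla F_t\|$ are at most $\Delta$ on $\mathcal U$.
\end{assumption}

An \emph{instance} is a plant, a cost, and an inflow law that satisfy these assumptions. Assumption~\ref{as:forget} allows persistent correlated fluctuations. For example, suppose that $\mathcal X$ is bounded, that $f$ and $\ell$ are Lipschitz in $\theta$, and that the inflow is a deterministic trend plus a stable autoregression with bounded independent innovations. Two copies of the system driven by the same innovations then approach each other geometrically, which gives the assumption. The parameter $\Delta$ measures only the drift of the statistics.

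\begin{remark}
The function $F_t$ is the mean cost of operating the plant at a constant input. The objective in~\cite{s2fo} instead averages the cost of the equilibrium associated with each frozen inflow. The two agree for constant inflow and differ in general, since a plant under persistent fluctuations does not reach those equilibria.
\end{remark}

We use two performance measures:
\[
\reg(T)=\sum_{t=1}^T\big(F_t(u_t)-F_t(u_t^\star)\big),\qquad
\reg^\circ(T)=\sum_{t=1}^T\big(\ell_t-F_t(u_t^\star)\big).
\]
The first is comparable to the sum of squared tracking errors. The second counts the cost actually paid, including transients.

\subsection{Linearization Sensors}

A \emph{sensor} is a family $\mathcal K$ of Markov kernels from $\{A\in\R^{n\times n}:\|A\|\le\rho\}$ to a space of reports. Step $t$ proceeds as follows.
\begin{enumerate}
\item The controller chooses $u_t$.
\item It receives $B_t$, $\nabla\ell_t$, and $o_t=(x_t,\ell_t)+\sigma_0\xi_t$, where $\sigma_0>0$ and $\xi_t$ is standard Gaussian.
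\item It chooses $K_t\in\mathcal K$ and receives a report $Y_t\sim K_t(A_t,\cdot)$.
\end{enumerate}
The measurement noise and the randomness of the sensor are fresh at each step and independent of the inflow. The controller may randomize, remembers everything it receives, and has unlimited computing power. All choices are measurable. The sensor is memoryless, in the sense that it has no access to earlier Jacobians except through the choice of $K_t$.

\begin{definition}\label{def:q}
The \emph{upper fidelity} of $\mathcal K$ is
\[
q^+=\sup_{K\in\mathcal K,\ \|v\|=1}\E\big\|\E[Qv\mid Y]\big\|^2,
\]
where $Q$ is a uniformly distributed orthogonal matrix and $Y\sim K(\rho Q,\cdot)$.

The \emph{lower fidelity} $q^-$ is the supremum of the $q\in(0,1]$ with the following property, or zero if there is none. For every $v\in\R^n$, the controller can form from one randomized query an estimate $\widehat{Av}$ such that
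\begin{equation}\label{eq:unbiased}
\E\,\widehat{Av}=Av,\qquad \E\|\widehat{Av}\|^2\le\frac{\rho^2}{q}\|v\|^2\qquad\text{whenever }\|A\|\le\rho.
\end{equation}
\end{definition}

We always have $q^-\le q^+$. Indeed, for $A=\rho Q$ and a unit vector $v$, conditioning on the query and the report gives $\rho=\E\langle\widehat{Av},Qv\rangle\le\rho\sqrt{q^+/q}$. When the fidelities coincide, we write $q$ for their value. The rates are expressed through
\begin{equation}\label{eq:rate}
\omega(q)=\begin{cases}2,&q\ge\rho^2,\\ \ln q/\ln\rho,&\rho^4<q<\rho^2,\\ 4,&q\le\rho^4,\end{cases}
\qquad
\mathcal R_\omega=T^{1-2/\omega}+T\Delta^{2/(\omega+1)}.
\end{equation}

\subsection{Feedback Optimization with a Sensitivity Filter}

The controller knows $T$, $\Delta$, the constants in the assumptions, and the sensor. Put $\omega=\omega(q^-)$ and
\[
N=1+\Big\lceil\frac{\ln T}{\ln(1/\lambda)}\Big\rceil,\qquad
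\epsilon_\star=\max\big\{(N^3/T)^{1/\omega},\,(N^3\Delta)^{1/(\omega+1)}\big\}.
\]
A \emph{block} consists of $N$ consecutive steps with constant input. An \emph{epoch} is a sequence of blocks that produces a gradient estimate $\hat g$ at a point $v$, with target accuracy $\epsilon$. There are two kinds.

\paragraph*{Filter epoch, used when $\omega<4$}
The input is held at $v$. Let $H=\lceil\ln\epsilon/\ln\rho\rceil$, and use estimates that satisfy \eqref{eq:unbiased} with $q=(1-1/N)q^-$. A block assigned to coordinate $i$ and ending at time $t$ computes
\begin{equation}\label{eq:filter}
z_{t-H}=0,\qquad z_{r+1}=\widehat{A_rz_r}+B_re_i\quad(t-H\le r<t),\qquad
G=e_i^\top\nabla_u\ell_t+z_t^\top\nabla_x\ell_t.
\end{equation}
Each coordinate is assigned $\lceil N^2\epsilon^{-\omega}\rceil$ blocks, and $\hat g_i$ is the average of their outputs $G$.

\paragraph*{Probing epoch, used when $\omega=4$}
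This is a Kiefer--Wolfowitz difference scheme~\cite{kw}. Let $b=\lceil\epsilon^{-2}\rceil$. The inputs $v,v+\epsilon e_1,\dots,v+\epsilon e_p$ are held for $b$ blocks each, and this cycle is run $b$ times. Let $\bar Z_0,\dots,\bar Z_p$ be the corresponding averages of the measured cost at the ends of the blocks. Then $\hat g_i=(\bar Z_i-\bar Z_0)/\epsilon$.

\begin{algorithm}[H]
\caption{Feedback Optimization with a Sensitivity Filter}\label{alg}
\begin{algorithmic}[1]
\STATE If $\epsilon_\star>1$, hold $u_t=0$ throughout. Otherwise set $v_0=0$ and $\chi=\sqrt{1-\mu^2/L^2}$.
\FOR{$j=0,1,2,\dots$, until time $T$}
\STATE \textbf{Accuracy:} $\epsilon_j=\max\{((1+\chi)/2)^j,\epsilon_\star\}$.
\STATE \textbf{Estimation:} run one epoch at $(v_j,\epsilon_j)$ and obtain $\hat g^{(j)}$.
\STATE \textbf{Update:} let $v_{j+1}$ be the projection of $v_j-\mu L^{-2}\hat g^{(j)}$ onto the unit ball.
\ENDFOR
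\end{algorithmic}
\end{algorithm}

\subsection{Comparison with Closely Related Work}

\paragraph*{Steady-state sensitivities}
In our notation, S2FO~\cite{s2fo} uses the gradient estimate $\nabla_u\ell_t+((I-A_t)^{-1}B_t)^\top\nabla_x\ell_t$. It reads each Jacobian exactly and then discards it. He et al.~\cite{dd} also use steady-state sensitivities in a stochastic problem, with a random parameter that is constant in time. Robust and gray-box schemes~\cite{colombino,graybox} allow errors in the steady-state sensitivity. Here the errors affect the one-step Jacobians and accumulate along the trajectory.

\paragraph*{Forward sensitivity recursions}
The exact version of \eqref{eq:filter} underlies real-time recurrent learning~\cite{rtrl} and the controller of Lin et al.~\cite{gaps}. Unbiased randomized versions appear in~\cite{uoro,kf}, and random rotations are used to remove quantization bias in~\cite{drive}. We borrow these ideas. What is new is the proof that, for the sensors of Theorem~\ref{thm:sensors}, no controller improves on the better of a truncated filter and plain probing by more than logarithmic factors. The endpoint terms $\sqrt T$ and $T\Delta^{2/3}$ are familiar from optimization without plant dynamics~\cite{shamir,cutler}.

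\paragraph*{Thresholds in control and statistics}
The data-rate theorems~\cite{tatikonda,nair}, the critical dropout rate of Kalman filtering~\cite{sinopoli}, and the uncertainty threshold principle~\cite{athans} describe when a state or an estimation error can be kept bounded. Our plants are stable for every input, and the threshold concerns the speed of optimization. In online LQR, where the dynamics are fixed, $\Theta(\log T)$ bits in total preserve the optimal regret rate~\cite{han}. Lossy population recovery has a transition from a parametric to a slower rate~\cite{psw}, which resembles the first of our two transitions. Our converse bounds posterior means under information constraints, in the spirit of~\cite{barnes}, and uses the standard division of a drifting problem into windows~\cite{besbes}.

\section{Main Results}

We give an upper bound in terms of $q^-$, a lower bound in terms of $q^+$, and a version of the threshold for weakly dependent inflow. The symbol $C$ denotes constants that depend only on $p,L,\mu,\rho,\lambda,\sigma_0$. All lower bounds assume $L\ge4$ and $\mu\le1$, which only normalizes the class of instances. Proofs are in the Appendix.

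\subsection{Preliminary Results}\label{sec:prelim}

The first lemma shows that about $\epsilon^{-\omega}$ steps suffice to estimate a gradient with accuracy $\epsilon$.

\begin{lemma}\label{lem:epoch}
Suppose Assumptions~\ref{as:plant}--\ref{as:cost} hold, and let $\epsilon\in[T^{-1/2},1]$. Consider an epoch that starts at time $t_0$ from a point $v$, determined by the past, with $\|v\|\le1$. Its length satisfies $W\le8pN^3\epsilon^{-\omega}$, it consists of at most $W\epsilon^2$ intervals of constant input, and
\[
\E\|\hat g-\nabla F_{t_0}(v)\|^2\le C(\epsilon^2+W^2\Delta^2).
\]
\end{lemma}

For the converse, we hide the gradient in a correlation between the cost and a product of $k$ random Jacobians. The next definition compares how fast such a product loses its effect on the cost with how fast the controller loses track of it.

\begin{definition}
A \emph{test pair} with constants $\beta>0$ and $\iota\ge0$ consists of a law $P$ on $\{\|A\|\le\rho\}$ and a matrix function $\Psi$ with $\|\Psi(A)\|\le1$ such that, for $A\sim P$,
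\[
\E[\Psi(A)^\top A]=\beta I,\qquad \E\big\|\E[\Psi(A)\mid Y]\,v\big\|^2\le\iota\|v\|^2
\]
for all $v\in\R^n$, all $K\in\mathcal K$, and $Y\sim K(A,\cdot)$.
\end{definition}

Necessarily $\beta\le\rho$. The choice $A=\rho Q$, $\Psi(A)=Q$ is a test pair with $\beta=\rho$ and $\iota=q^+$.

\begin{lemma}\label{lem:test}
There is $c_0>0$, depending only on $\rho$ and $\sigma_0$, with the following property. Take a test pair, a number $\eta\in(0,1]$, and integers $k\ge0$ and $W$ with $12(k+1)\le W\le T$. Put $d=\eta\beta^k$. Suppose that
\begin{enumerate}
\item $k=0$ or $\iota\le\rho^2$;
\item $W=T$ or $6d\le W\Delta$;
\item $W\eta^2\big(\iota^k+(\rho\beta)^{2k}\big)\le c_0$, where $\iota^0=1$.
\end{enumerate}
Then, for every controller and for either regret, some instance has expected regret at least
\[
\frac{T}{32}\Big(\frac{d}{2en(k+1)}\Big)^2.
\]
\end{lemma}

In the third condition, the term $\iota^k$ accounts for the sensor reports. The other term accounts for what can be learned by probing at an affordable amplitude.

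\subsection{Minimax Dynamic Regret}\label{sec:regret}

\begin{theorem}\label{thm:upper}
For every sensor, every instance, and every $T\ge3$, Algorithm~\ref{alg} satisfies
\[
\max\big\{\E\,\reg(T),\ \E\,\reg^\circ(T)\big\}\le C\,\mathcal R_{\omega(q^-)}\ln^4T.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There are $c,T_0>0$, depending only on $\rho$ and $\sigma_0$, such that the following holds for $T\ge T_0$. For every sensor, every controller, and either regret, some instance has expected regret at least
\[
\frac{c\,\mathcal R_{\omega(q^+)}}{n^2\ln^2T}.
\]
This remains true if the controller knows $f$ and $\ell$.
\end{theorem}

When $q^-=q^+=q$, the minimax regret is therefore $\mathcal R_{\omega(q)}$, up to logarithmic factors, for each fixed $n$. Table~\ref{tab:regimes} lists the three regimes. In the first, the sensor gives the same rate as an exact linearization. In the last, the optimal rate is attained by the probing controller, which uses nothing but the measured cost.

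\begin{table}[h]
\centering
\caption{Minimax regret, up to logarithmic factors, when $q^-=q^+=q$.}\label{tab:regimes}
\begin{tabular}{lll}
\toprule
Fidelity & Without drift & Additional term under drift\\
\midrule
$q\ge\rho^2$ & $1$ & $T\Delta^{2/3}$\\
$\rho^4<q<\rho^2$ & $T^{1-2\ln\rho/\ln q}$ & $T\Delta^{2\ln\rho/\ln(\rho q)}$\\
$q\le\rho^4$ & $\sqrt T$ & $T\Delta^{2/5}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The exponents have a short explanation. An input applied $k$ steps earlier can contribute $\rho^k$ to the gradient, so accuracy $\epsilon$ requires lags up to $k=\ln\epsilon/\ln\rho$. The controller retains only a fraction $q^k$ of the energy of that response. Detecting it takes about $q^{-k}=\epsilon^{-\ln q/\ln\rho}$ steps. Lag zero already takes $\epsilon^{-2}$ steps, while probing with amplitude $\epsilon$ covers all lags in $\epsilon^{-4}$ steps.
\end{remark}

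\subsection{The Threshold under Weakly Dependent Inflow}\label{sec:mixing}

The instances behind Theorem~\ref{thm:lower} have inflow with a dependence range of order $\ln T$. Strong dependence is not needed for the threshold itself. Call the inflow \emph{$\kappa$-mixing} if, for all $\tau$ and $j\ge0$, the conditional law of $(\theta_r)_{r\ge\tau+j}$ given $\mathcal F_\tau$ is within $\kappa^j$ of its unconditional law in total variation.

\begin{theorem}\label{thm:mixing}
Suppose the sensor has a test pair with $\iota<\beta^2$, as is the case when $q^+<\rho^2$. For every $\kappa\in(0,1)$ there is $\zeta>0$ with the following property. For all large $T$, every controller, and either regret, some instance with $\Delta=0$ and $\kappa$-mixing inflow has expected regret at least $T^\zeta$.
\end{theorem}

Thus, for $q^-=q^+=q$ and $\Delta=0$, polylogarithmic worst-case regret is possible if and only if $q\ge\rho^2$, whatever geometric mixing rate is prescribed. We make no such claim for exactly independent inflow.

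\section{Thresholds for Specific Sensors}\label{sec:sensors}

We now compute the fidelities of several sensors. We then treat data rates and additive errors, and evaluate the formulas for a slow plant.

\subsection{Sensors with equal fidelities}

\begin{theorem}\label{thm:sensors}
Each of the following sensors has $q^-=q^+=q$.
\begin{enumerate}
\item \emph{Dropouts.} The report is $A$ with probability $\pi$ and is empty otherwise. Then $q=\pi$.
\item \emph{Reduced rank.} The controller chooses $V\in\R^{r\times n}$, with $1\le r\le n$, and receives $VA$. Then $q=r/n$.
\item \emph{Misalignment.} The report is $UA$, where $U$ is an unobserved random orthogonal matrix with $\E U=\gamma I$. Then $q=\gamma^2$.
\item \emph{Coded transmission.} The controller chooses a randomized encoder, which maps $A$ to the input of a fixed memoryless channel, and receives the output. Then $1-q$ is the infimum of the mean-square error with which a uniform point of the unit sphere in $\R^n$ can be sent in one use of the channel.
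\end{enumerate}
\end{theorem}

The lower bound in the second case covers projection-based reduced models of order $r$, even when their bases are adapted to past data. An example of the third case, for even $n$, rotates every pair of coordinates by a common angle with law $\mathcal N(0,\phi^2)$. This is a stylized model of a wind-direction error, and it has $q=e^{-\phi^2}$.

\subsection{A data-rate theorem}

\begin{theorem}\label{thm:bits}
Let $n\ge2$. Coded transmission over a channel of Shannon capacity $M$ bits has
\[
q\le1-2^{-2M/(n-1)}.
\]
Conversely, let $D\in(0,1)$. A noiseless $M$-bit channel has $q\ge1-D$ whenever
\[
2^M\ge1+4nD^{-(n-1)/2}\ln(n/D).
\]
\end{theorem}

For fixed $\rho$ and $\Delta=0$, the least number of bits per step that allows polylogarithmic worst-case regret is consequently
\[
\frac{n-1}{2}\log_2\frac1{1-\rho^2}+O(\log n).
\]

\begin{remark}
The converse also applies to memory. Suppose a controller sees $A_t$ exactly but carries only $M$ bits from one step to the next. Its next memory state is then an $M$-bit report on $A_t$. If $M\le\frac{n-1}2\log_2\frac1{1-\rho^4}$, its worst-case regret is at least $c\sqrt T/(n\ln T)^2$ for $T\ge T_0$. A scheme of the S2FO type carries only its input. If that input is stored with $O(\ln T)$ bits per coordinate, the bound applies to plants with $n=O(p\ln T)$ states. No change to the step size or the static sensitivity formula can then improve on the model-free exponent.
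\end{remark}

\subsection{Additive Gaussian errors}

\begin{theorem}\label{thm:gauss}
Let $\Delta=0$, and let the report be $A+\sigma\Xi/\sqrt n$, where $\Xi$ has independent standard Gaussian entries. If $\rho^2+\sigma^2\le1$, both minimax regrets are $O(\ln^4T)$. If $\rho^2+\sigma^2>1$, both are at least $T^\zeta$ for some $\zeta>0$ and all large $T$.
\end{theorem}

\subsection{Numerical values}

Table~\ref{tab:numbers} evaluates the formulas at $\rho=0.99$, a time constant of about one hundred steps. No simulation is involved. Losing $1.9\%$ of the linearizations at random leaves the minimax exponent at zero. Losing $3\%$ raises it to about $0.34$, and losing $4\%$ raises it to $1/2$.

\begin{table}[h]
\centering
\caption{The two transitions for $\rho=0.99$.}\label{tab:numbers}
\begin{tabular}{lcc}
\toprule
Sensor parameter & $q=\rho^2$ & $q=\rho^4$\\
\midrule
Dropout probability $1-\pi$ & $1.99\%$ & $3.94\%$\\
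Relative rank $r/n$ & $0.980$ & $0.961$\\
Angular standard deviation $\phi$ & $8.1^\circ$ & $11.5^\circ$\\
Bits per state, as $n\to\infty$ & $2.83$ & $2.33$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For contractive plants with geometric forgetting and strongly convex mean costs, we determined the worst-case value of imperfect sequential linearizations for four families of sensors. The regret rate of an exact linearization survives exactly when the fidelity is at least $\rho^2$, and it falls to the model-free rate at $\rho^4$. A truncated sensitivity filter and a probing scheme together attain these rates, with or without drift.

Open questions include the exponent for additive Gaussian errors, adaptation to an unknown drift speed, and thresholds for structured Jacobians such as those of a given wake model.

\section*{Appendix}

\subsection{Proofs in Section~\ref{sec:prelim}}

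\subsubsection*{Proof of Lemma~\ref{lem:epoch}}
Let $\E_\tau$ denote expectation given everything that happens before step $\tau$. All noise and randomization are independent of the inflow. Hence Assumption~\ref{as:forget} holds with $\E_\tau$, also for $x$ and $u$ determined before step $\tau$. A block from $\tau$ to $t=\tau+N-1$ has $\lambda^{t-\tau}\le1/T\le\epsilon^2$.

\emph{Filter epoch.} The length is $W=pN\lceil N^2\epsilon^{-\omega}\rceil$, the input is constant, and $W\epsilon^2\ge1$. Also $H\le N-1$, because $\epsilon\ge1/T$ and $\rho\le\lambda$. Fix a block and put
\[
\varphi(u)=\ell(X_{\tau,t}(x_\tau,u),u,\theta_t),\qquad\psi(u)=\E_\tau\varphi(u).
\]
The sensitivity $S_r=\nabla_uX_{\tau,r}$ obeys $S_\tau=0$ and $S_{r+1}=A_rS_r+B_r$. Therefore
\[
\|S_r\|\le\frac L{1-\rho},\qquad\|\nabla_uS_{r+1}\|\le\rho\|\nabla_uS_r\|+L(1+\|S_r\|)^2.
\]
It follows that $\varphi$ and $\psi$ have $C$-Lipschitz gradients and that $\nabla\psi=\E_\tau\nabla\varphi$. Since $|\psi-F_t|\le L\epsilon^2$, comparing difference quotients with increment $\epsilon$ gives $|\partial_i\psi(v)-\partial_iF_t(v)|\le C\epsilon$.

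Now condition also on the whole inflow, which fixes the trajectory within the block. By \eqref{eq:unbiased}, the mean of $z_t$ is
\[
S_te_i-A_{t-1}\cdots A_{t-H}S_{t-H}e_i.
\]
The second term has norm at most $C\rho^H\le C\epsilon$. We conclude that
\begin{equation}\label{eq:bias}
|\E_\tau G-\partial_iF_t(v)|\le C\epsilon.
\end{equation}
With $q=(1-1/N)q^-$, Minkowski's inequality gives
\[
(\E_\tau\|z_{r+1}\|^2)^{1/2}\le\frac\rho{\sqrt q}(\E_\tau\|z_r\|^2)^{1/2}+L.
\]
We have $(1-1/N)^{-H}\le e$, $\max\{1,\rho^2/q^-\}=\rho^{2-\omega}$, and $\rho^H\ge\rho\epsilon$. Hence $\E_\tau G^2\le CN^2\epsilon^{2-\omega}$.

The variables $G-\E_\tau G$ of successive blocks are martingale differences, so their average has mean square at most $C\epsilon^2$. The claim follows from \eqref{eq:bias} and $\|\nabla F_t(v)-\nabla F_{t_0}(v)\|\le W\Delta$.

\emph{Probing epoch.} The length is $W=(p+1)b^2N\le8pN\epsilon^{-4}$, and there are $(p+1)b\le W\epsilon^2$ intervals. The cost measured at the end of a block with input $u$ has conditional mean within $L\epsilon^2$ of $F_t(u)$. Its conditional second moment is at most $L^2+\sigma_0^2$. The martingale part of $\hat g_i$ thus has mean square at most $C/(b\epsilon)^2\le C\epsilon^2$.

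Pair each block at $v+\epsilon e_i$ with the block at $v$ that comes $ib$ blocks earlier. Their end times satisfy $t-t'\le pbN\le W\epsilon$. Consequently,
\[
\Big|\frac{F_t(v+\epsilon e_i)-F_{t'}(v)}\epsilon-\partial_iF_{t_0}(v)\Big|\le L\epsilon+2W\Delta,
\]
which completes the proof. \hfill$\blacksquare$

\subsubsection*{Proof of Lemma~\ref{lem:test}}
We bound the regret averaged over a finite family of instances. It therefore suffices to fix the random seed of the controller.

\emph{Step 1: the instances.} Let $\mathcal X=\{\|x\|\le2\}$, $x_1=0$, $\theta=(A,B,c)$, and
\[
f(x,u,\theta)=Ax+Bu,\qquad\ell(x,u,\theta)=\tfrac12\|u\|^2+c^\top x.
\]
The pairs $(A_t,B_t)$ are independent and identically distributed. With probability $1/(k+1)$, step $t$ is a \emph{restart}, with $A_t=0$ and $B_t=e_1e_1^\top\in\R^{n\times p}$. Otherwise $A_t\sim P$ and $B_t=0$. The set $\mathcal X$ is invariant in both cases.

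Define an auxiliary vector by $w_1=0$, by $w_{t+1}=e_1$ at a restart, and by $w_{t+1}=\Psi(A_t)w_t$ otherwise. Then $\|w_t\|\le1$. Let $I_t=1$ if the last restart before $t$ occurred at time $t-k-1$, and let $I_t=0$ otherwise. For $t\ge k+2$, the event $I_t=1$ has probability
\[
\nu=\frac1{k+1}\Big(1-\frac1{k+1}\Big)^k\in\Big[\frac1{e(k+1)},\frac1{k+1}\Big].
\]
An instance is specified by a sequence $a_t\in[-1,1]$. Given all the matrices, the vectors $c_t$ are independent. Each lies on the unit sphere and has density
\[
1+\tfrac\eta2a_tI_t\,c^\top w_t
\]
with respect to the uniform law. Its conditional mean is $\eta a_tI_tw_t/(2n)$.

\emph{Step 2: the assumptions and the regret.} Assumption~\ref{as:plant} holds with $L=4$. Write $u_{t,1}$ for the first coordinate of $u_t$. After a restart at $\tau$, we have $w_{\tau+1}^\top x_{\tau+1}=u_{\tau,1}$. Each further step without a restart multiplies the mean of $w^\top x$ by $\beta$. With $\delta=\nu d/(2n)$, this gives
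\begin{equation}\label{eq:response}
\E[c_t^\top x_t]=\delta a_t\,\E u_{t-k-1,1}\qquad(t\ge k+2),
\end{equation}
and the left side is zero for smaller $t$. Set
\[
F_t(u)=\tfrac12\|u\|^2+\delta a_t\,e_1^\top u.
\]
If $t-\tau\ge k+1$, the same calculation shows that the difference in Assumption~\ref{as:forget} is zero. If $t-\tau\le k$, then $I_t=1$ excludes restarts in $[\tau,t-1]$, so that $\|X_{\tau,t}\|\le2\rho^{t-\tau}$. Since $2\delta\le\rho^k$, the difference is at most $2\rho^{t-\tau}$. Thus Assumption~\ref{as:forget} holds. Assumption~\ref{as:cost} holds provided that $d\,|a_{t+1}-a_t|\le\Delta$.

Completing the square, using \eqref{eq:response}, and dropping nonnegative terms shows that each expected regret is at least
\begin{equation}\label{eq:square}
\frac12\sum_{t=1}^{T-k-1}\E(u_{t,1}+\delta b_t)^2,
\end{equation}
where $b_t=a_t$ for $\reg$ and $b_t=a_{t+k+1}$ for $\reg^\circ$.

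\emph{Step 3: the information bound.} Let $\mathbb P_a$ be the law of all observations up to time $T$. For two sequences $a$ and $a'$, put $\mathcal D=\{1\le\tau\le T-k-1:a_{\tau+k+1}\ne a'_{\tau+k+1}\}$. We claim that
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_a\|\mathbb P_{a'})\le C_1\sum_{\tau\in\mathcal D}\E_a\big[\eta^2\iota^k+\rho^{2k}u_{\tau,1}^2\big],\qquad C_1=2+\frac8{\sigma_0^2(1-\rho^2)}.
\end{equation}
Apply the chain rule, revealing $B_t,c_t,o_t,Y_t$ in this order. The matrices $B_t$ reveal the restarts. The conditional laws of $B_t$, of $Y_t$, and of $c_t$ when $I_t=0$ do not depend on $a$.

Consider a restart at $\tau$, and write $u=u_{\tau,1}$. Its \emph{episode} runs from step $\tau+1$ to the next restart, inclusive. During the episode, $x_t$ and $w_t$ are functions of $u$ and of $A_{\tau+1},\dots,A_{t-1}$. These matrices are independent of everything up to step $\tau$. By Bayes' rule, their posterior depends on $a$ only through $a_{\tau+k+1}$, and only after $c_{\tau+k+1}$ has been revealed within the episode.

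An episode therefore contributes to the divergence only if $\tau\in\mathcal D$ and $I_{\tau+k+1}=1$. It then contributes only through $c_{\tau+k+1}$ and through the measurements $o_t$ with $t\ge\tau+k+1$. Condition on the past before $\tau$ and on the event $I_{\tau+k+1}=1$. This event is independent of that past and has probability $\nu$.

At step $t=\tau+1+j$ of the episode, $\|x_t\|\le\rho^j|u|$. Given the hidden matrices, $o_t$ is Gaussian, and its mean lies within $\sqrt2\rho^j|u|$ of the known vector $(0,\|u_t\|^2/2)$. By convexity, any two mixtures of such Gaussians have divergence at most $4\rho^{2j}u^2/\sigma_0^2$. The measurements with $j\ge k$ thus contribute at most
\begin{equation}\label{eq:tail}
\frac{4\rho^{2k}u^2}{\sigma_0^2(1-\rho^2)}.
\end{equation}

It remains to treat $c_{\tau+k+1}$. For $0\le j\le k$, let $m_j$ be the posterior mean of $w_t$ at the beginning of step $t=\tau+1+j$. Then $m_0=e_1$. For $j<k$, let $m_j'$ be the posterior mean of the same vector after $B_t$, $c_t$, and $o_t$ are revealed. Only $o_t$ is informative. Comparison with the Gaussian centered at $(0,\|u_t\|^2/2)$ bounds its conditional mutual information with $w_t$ by $\rho^{2j}u^2/\sigma_0^2$.

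Since $\|w_t\|\le1$, the distance $\|m_j'-m_j\|$ is at most twice the total variation distance between the two posteriors. Orthogonality of martingale increments and Pinsker's inequality give
\[
\E\|m_j'\|^2=\E\|m_j\|^2+\E\|m_j'-m_j\|^2\le\E\|m_j\|^2+\frac{2\rho^{2j}u^2}{\sigma_0^2}.
\]
The matrix $A_t$ is independent of $w_t$ and of all observations so far, and $K_t$ is a function of those observations. Therefore $A_t$ and $w_t$ remain conditionally independent after $Y_t$ is revealed, and
\[
m_{j+1}=\E[\Psi(A_t)\mid K_t,Y_t]\,m_j',\qquad\E\|m_{j+1}\|^2\le\iota\,\E\|m_j'\|^2.
\]
Iterating and using the first hypothesis yields
\begin{equation}\label{eq:mean}
\E\|m_k\|^2\le\iota^k+\frac{2k\rho^{2k}u^2}{\sigma_0^2}.
\end{equation}
The conditional density of $c_{\tau+k+1}$ is $1+\frac\eta2a_{\tau+k+1}c^\top m_k\ge\frac12$, with the same $m_k$ under $a$ and $a'$. The $\chi^2$ divergence bounds its contribution by $2\eta^2\E\|m_k\|^2$. Adding \eqref{eq:tail}, using \eqref{eq:mean}, and multiplying by $\nu\le1/(k+1)$ proves \eqref{eq:KL}.

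\emph{Step 4: testing.} We use Assouad's method~\cite{tsybakov}. Divide time into $\lfloor T/W\rfloor$ windows of length $W$, and attach a sign $s_i\in\{-1,1\}$ to window $i$. If $W=T$, put $a_t=s_1$ for all $t$. Otherwise, at the $j$th step of window $i$, put
\[
a_t=s_i\min\big\{1,(6j/W-1)_+,(5-6j/W)_+\big\},
\]
and put $a_t=0$ after the last window. The drift is zero in the first case and at most $6d/W\le\Delta$ in the second.

Let $\mathcal I_i$ consist of the first $W-k-1$ steps of window $i$, and define
\[
V_i(s)=\sum_{t\in\mathcal I_i}\E_s(u_{t,1}+\delta b_t)^2.
\]
Suppose $s$ and $s'$ differ only in sign $i$. Then $\mathcal D\subseteq\mathcal I_i$, and $b_t=s_i$ at no fewer than $W/4$ steps of $\mathcal I_i$. We show that
\begin{equation}\label{eq:pair}
V_i(s)+V_i(s')\ge W\delta^2/4.
\end{equation}
This is immediate if $V_i(s)>Wd^2$. Otherwise $\sum_{t\in\mathcal I_i}\E_su_{t,1}^2\le4Wd^2$. By \eqref{eq:KL} and the third hypothesis, the divergence is then at most $4C_1c_0$. Take $c_0=1/(8C_1)$, so that the two laws are within $1/2$ in total variation. Since $(u+\delta)^2+(u-\delta)^2\ge2\delta^2$, each of those $W/4$ steps contributes at least $\delta^2$ to the left side of \eqref{eq:pair}. This proves \eqref{eq:pair}.

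The average of \eqref{eq:square} over all signs is therefore at least $\lfloor T/W\rfloor W\delta^2/16\ge T\delta^2/32$. Finally, $\delta\ge d/(2en(k+1))$. \hfill$\blacksquare$

\subsection{Proofs in Section~\ref{sec:regret}}

\subsubsection*{Proof of Theorem~\ref{thm:upper}}
Since $T\epsilon_\star^2\le N^3\mathcal R_\omega$, it suffices to bound both expected regrets by $CT\epsilon_\star^2\ln T$. This is trivial when $\epsilon_\star>1$, so assume $\epsilon_\star\le1$. Note that $\epsilon_\star\ge T^{-1/2}$.

Let epoch $j$ start at $t_j$ and have length $W_j$. These numbers are deterministic. Lemma~\ref{lem:epoch} and the definition of $\epsilon_\star$ give
\begin{equation}\label{eq:lengths}
W_j\le8pT,\qquad W_j\Delta\le8p\epsilon_\star,\qquad W_j\epsilon_j^2\le8pT\epsilon_\star^2.
\end{equation}
The map $v\mapsto v-\mu L^{-2}\nabla F_t(v)$ is a $\chi$-contraction that fixes $u_t^\star$. Also $\|u_{t+1}^\star-u_t^\star\|\le\Delta/\mu$. The errors $E_j=(\E\|v_j-u_{t_j}^\star\|^2)^{1/2}$ therefore satisfy
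\[
E_{j+1}\le\chi E_j+C\epsilon_j.
\]
Since $E_0\le1=\epsilon_0$ and $\epsilon_{j+1}\ge\frac{1+\chi}2\epsilon_j$, induction gives $E_j\le C\epsilon_j$. Thus $\E\|u_t-u_t^\star\|^2\le C\epsilon_j^2$ throughout epoch $j$. As $\nabla F_t(u_t^\star)=0$, smoothness implies
\[
\E\,\reg(T)\le C\sum_jW_j\epsilon_j^2,
\]
where the sum runs over the epochs that are started. On an interval of constant input, Assumption~\ref{as:forget} bounds the sum of $|\E\ell_t-\E F_t(u_t)|$ by $L/(1-\lambda)$. Epoch $j$ has at most $W_j\epsilon_j^2$ such intervals, so the same bound holds for $\E\,\reg^\circ(T)$.

At most $C\ln T$ epochs have $\epsilon_j>\epsilon_\star$. The remaining ones have total length at most $(1+8p)T$. The result follows from \eqref{eq:lengths}. \hfill$\blacksquare$

\subsubsection*{Proof of Theorem~\ref{thm:lower}}
Use the test pair with $\beta=\rho$ and $\iota=q^+$. Put
\[
\omega=\omega(q^+),\qquad\bar\epsilon=\max\{T^{-1/\omega},\Delta^{1/(\omega+1)}\},\qquad W=\lceil\bar\epsilon^{-\omega}\rceil\le T,\qquad c_1=\min\{1/6,\sqrt{c_0}/2\}.
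\]
We may assume $\bar\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$ depending on $\rho$ and $\sigma_0$. To see this, take $T_0=\epsilon_0^{-4}$ and replace $\Delta$ by $\epsilon_0^5\Delta$. This shrinks the class of instances and changes $\mathcal R_\omega$ by at most a constant factor.

If $q^+\ge\rho^2$, take $k=0$ and $\eta=c_1\bar\epsilon$. Otherwise take $\eta=1$, and let $k$ be the least integer with $\rho^k\le c_1\bar\epsilon$. In the latter case $q^+\le\rho^\omega$. In both cases, $\rho c_1\bar\epsilon\le d\le c_1\bar\epsilon$ and
\[
W\eta^2\big(\iota^k+\rho^{4k}\big)\le2Wd^\omega\le4c_1^2\le c_0.
\]
If $\bar\epsilon=T^{-1/\omega}$, then $W=T$. Otherwise $W\Delta\ge\bar\epsilon\ge6d$. Finally, $k+1=O(\ln(1/\bar\epsilon))$ and $W\ge\bar\epsilon^{-2}$, so $W\ge12(k+1)$ when $\epsilon_0$ is small.

Lemma~\ref{lem:test} now applies. The bound follows from $T\bar\epsilon^2\ge\mathcal R_\omega/2$ and $k+1=O(\ln T)$. All instances used have the same $f$ and $\ell$. \hfill$\blacksquare$

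\subsection{Proofs in Section~\ref{sec:mixing}}

\subsubsection*{Proof of Theorem~\ref{thm:mixing}}
Replace $\Psi$ by $\kappa\Psi$. This multiplies $\beta$ by $\kappa$ and $\iota$ by $\kappa^2$, so $\iota<\beta^2\le\rho^2$ still holds. Put $\alpha=\max\{\iota,\rho^2\beta^2\}<\beta^2$. Apply Lemma~\ref{lem:test} with $W=T$, $\eta=1$, and the least $k$ for which $2T\alpha^k\le c_0$. For large $T$, the resulting bound is at least a constant times
\[
T^{1-\ln(\beta^2)/\ln\alpha}/\ln^2T,
\]
and the exponent is positive.

It remains to check mixing. For $j\ge k+1$, the sequence $(\theta_r)_{r\ge\tau+j}$ is independent of $\mathcal F_\tau$. For smaller $j$, take two pasts before $\tau$ and give them the same matrices from time $\tau$ on. The two laws of $c_r$ can differ only if $r\le\tau+k$ and $I_r=1$ for one of the pasts. Each past has at most one such $r$. At that time $\|w_r\|\le\kappa^k$, so the law of $c_r$ is within $\kappa^k/4$ of uniform. The two futures are thus within $\kappa^k/2\le\kappa^j$ in total variation. Averaging over one of the pasts proves the claim. \hfill$\blacksquare$

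\subsection{Proofs in Section~\ref{sec:sensors}}

\subsubsection*{Proof of Theorem~\ref{thm:sensors}}
Since $q^-\le q^+$, it suffices to show $q^+\le q\le q^-$. The second inequality is trivial if $q=0$.

\emph{Dropouts.} The posterior mean of $Qv$ is $Qv$ on delivery and zero otherwise, so $q^+=\pi$. The estimate that equals $Av/\pi$ on delivery and zero otherwise satisfies \eqref{eq:unbiased}.

\emph{Reduced rank.} Let $\Pi$ project onto the row space of $V$. The map $Q\mapsto(2\Pi-I)Q$ preserves the law of $Q$ and the value of $VQ$. Hence $\E[Q\mid VQ]=\Pi Q$, which gives $q^+\le r/n$. If $V$ selects $r$ coordinates uniformly at random, then $(n/r)\Pi Av$ satisfies \eqref{eq:unbiased}.

\emph{Misalignment.} The matrix $UQ$ is independent of $U$. Therefore $\E[Q\mid UQ]=\gamma UQ$ and $q^+=\gamma^2$. The estimate $UAv/\gamma$ satisfies \eqref{eq:unbiased}.

\emph{Coded transmission.} Let $\xi$ be uniform on the sphere. The stated $q$ is the supremum of $\E\|\E[\xi\mid Y]\|^2$ over randomized encoders of $\xi$. An encoder of $Q$ induces such an encoder of $\xi=Qv$, by sampling $Q$ given $\xi$. Thus $q^+\le q$.

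Conversely, fix an encoder of $\xi$, let $m(Y)=\E[\xi\mid Y]$, and suppose $q'=\E\|m(Y)\|^2>0$. By scaling, assume $\|v\|=1$. The controller draws a uniform orthogonal matrix $O$ and requests the following operation. The sensor draws a random unit vector $\xi_0$ with mean $Av/\rho$, which is possible because $\|Av\|\le\rho$, and encodes $O\xi_0$. The controller returns
\[
\widehat{Av}=\rho\,O^\top m(Y)/q'.
\]
Given $\xi_0$, the vector $O\xi_0$ is uniform. The law of $O^\top m(Y)$ is invariant under orthogonal maps that fix $\xi_0$, so its mean is parallel to $\xi_0$. The coefficient is $\E\langle O\xi_0,m(Y)\rangle=q'$. The estimate is therefore unbiased, with second moment $\rho^2/q'$. Letting $q'$ approach $q$ completes the proof. \hfill$\blacksquare$

\subsubsection*{Proof of Theorem~\ref{thm:bits}}
For $\|y\|<1$, the function
\[
h_y(\xi)=\Big(\frac{\sqrt{1-\|y\|^2}}{1-y^\top\xi}\Big)^{n-1}
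\]
is the Jacobian of a M\"obius transformation of the unit sphere. It is therefore a probability density with respect to the uniform law. Take $y=\E[\xi\mid Y]$. Finite capacity forces $\|y\|<1$ almost surely. Nonnegativity of relative entropy and two applications of Jensen's inequality give
\[
M\ge I(\xi;Y)\ge\E\log_2h_y(\xi)\ge-\frac{n-1}2\E\log_2(1-\|y\|^2)\ge-\frac{n-1}2\log_2(1-\E\|y\|^2).
\]
This proves the first claim.

For the second, choose $r\in(0,1)$ with $1-r^2=(1-1/n)D$. Let $\mathrm v_n$ be the volume of the unit ball in $\R^n$. A cap $\{\xi:c^\top\xi\ge r\}$, with $\|c\|=1$, has area at least that of its base, which is $\mathrm v_{n-1}(1-r^2)^{(n-1)/2}$. The sphere has area $n\mathrm v_n\le2n\mathrm v_{n-1}$. The cap therefore has probability at least $D^{(n-1)/2}/(4n)$.

Draw $2^M-1$ independent uniform centers. The expected measure of the uncovered set is at most $D/n$, so some choice of centers attains this bound. Encode a covered point by a center $c$ whose cap contains it, and decode it as $rc$. Use the remaining symbol for uncovered points, and decode it as zero. The mean-square error is at most $1-r^2+D/n=D$. \hfill$\blacksquare$

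\subsubsection*{Proof of Theorem~\ref{thm:gauss}}
The estimate $Yv$ shows that $q^-\ge\rho^2/(\rho^2+\sigma^2)$. If $\rho^2+\sigma^2\le1$, Theorem~\ref{thm:upper} applies with $\omega=2$.

Suppose $\rho^2+\sigma^2>1$, and choose $\rho'\in(0,\rho)$ with $\rho'^2+\sigma^2>1$. Let $A$ have a density $h$ that is the square of a smooth bump function. Choose the bump to be radial about $\rho'I$ in the Frobenius norm and supported in $\{\|A\|<\rho\}$. This law is invariant under orthogonal conjugation. Hence
\[
\E[Y^\top Y]=\E[A^\top A]+\sigma^2I=\Gamma I,\qquad\Gamma\ge\rho'^2+\sigma^2>1.
\]
Define the square-integrable matrix function
\[
\Psi_0(A)=A-\frac{\sigma^2}n\nabla\ln h(A).
\]
Integration by parts against the Gaussian likelihood gives $\E[\Psi_0(A)\mid Y]=Y$. A second integration by parts gives $\E[(\nabla\ln h(A))^\top A]=-nI$, so $\E[\Psi_0(A)^\top A]=\Gamma I$.

Let $\Psi_R=\Psi_0\mathbf 1\{\|\Psi_0\|\le R\}$. By invariance under conjugation, there are scalars $\beta_R$ and $\iota_R$ with
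\[
\E[\Psi_R^\top A]=\beta_RI,\qquad\E\big[\E[\Psi_R\mid Y]^\top\E[\Psi_R\mid Y]\big]=\iota_RI.
\]
Since $\Psi_R\to\Psi_0$ in mean square, both scalars tend to $\Gamma$. For large $R$, the function $\Psi_R/R$ thus gives a test pair with $\beta^2/\iota=\beta_R^2/\iota_R>1$. Theorem~\ref{thm:mixing} completes the proof. \hfill$\blacksquare$

\end{document}
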